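# A Nearly Optimal Multigrid Algorithm for the Control of Nondegenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the work needed to solve the Hamilton–Jacobi–Bellman equation of a discounted diffusion whose drift and noise are both controlled. The state space is the $n$-dimensional torus, and the control has $m\ge0$ continuous components, with $n+m\ge2$. The data are Lipschitz continuous and the noise is uniformly nondegenerate. For fixed dimensions and fixed bounds on the data, we give a deterministic multigrid algorithm that finds the optimal cost function within $\epsilon$, in the supremum norm, using $\epsilon^{-(n+m)}\log^{O(1)}(1/\epsilon)$ arithmetic operations and evaluations of the data. Every deterministic algorithm needs $\Omega(\epsilon^{-(n+m)})$ evaluations. No Cordes condition and no regularity of the optimal policy are assumed.

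## 1 Introduction

This paper asks whether a continuous time stochastic control problem can be solved with about as much work as it takes to read its data. For nondegenerate diffusions with Lipschitz data, we show that it can.

As an example, let a particle move in a three-dimensional periodic box. At any instant the controller selects one of $N$ modes, each with its own drift, noise covariance and running cost. These are Lipschitz functions of position. To find the least discounted cost within $\epsilon$, a deterministic algorithm must inspect the data at about $\epsilon^{-3}$ points. It then has to solve a fully nonlinear elliptic equation, whose linearization jumps wherever the best mode changes. The question is how much work this second task adds.

Chow and Tsitsiklis answered the corresponding question in discrete time ([Chow 88]; see also [Chow 91]). For Lipschitz transition densities that satisfy a mixing condition, their multigrid algorithm matches an adversary lower bound. Their bounds do not survive the passage to continuous time. As the time step shrinks, the Lipschitz constant of the density diverges and the discount factor tends to one.

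The usual approach in continuous time replaces the diffusion by a Markov chain on a grid of spacing $h$ ([Kushn 01]). Error bounds are given in [Krylo 00] and [Barle 05]. The best rate we know for general nondegenerate equations with Lipschitz data is $h^{2/3}$, proved in [Krylo 14] for smooth bounded domains. At that rate the grid alone has $\epsilon^{-3n/2}$ points.

Multigrid solvers for the discrete equations go back to [Hoppe 86] and [Akian 90]; see also [Reisi 17]. We know of no nearly linear worst-case bound for them on this class of problems. A Hilbert space theory is available under the Cordes condition ([Smear 14]), which restricts the anisotropy of the noise when $n\ge3$. Multigrid has been combined with barrier methods for convex variational problems in [Loise 23].

As in [Chow 88] and [Traub 80], we count operations on real numbers. An arithmetic operation, a comparison, a memory access and an evaluation of the data at one point each cost one unit.

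We prove that the complexity is $\epsilon^{-(n+m)}$ up to logarithmic factors, under the assumptions of Section 2.2 (Theorems 1 and 2). The upper bound has three main steps.

1. After smoothing by the Poisson kernel, the third derivatives of the optimal cost are bounded pointwise by the smoothed slack in the dynamic programming inequality, for every control.
2. Because of this, the problem can be written as a sparse system of linear inequalities on a hierarchy of grids. The inequalities on the grid of spacing $\delta$ need only a *relative* accuracy of about $\epsilon/\delta$.
3. Changing one unknown at a time solves such a system. An inequality with relative accuracy $\theta$ contributes about $\theta^{-2}$ to the work.

These steps give a small mean error, which local corrections then turn into a small uniform error.

Several ingredients are borrowed. Maximizing over smooth subsolutions is the approach of [Flemi 89], and producing subsolutions by mollification is central to [Krylo 00]. We use the spline approximation of [deBoo 73] and standard kernel estimates ([Stein 70]). The relaxation method is related to solvers for packing and covering problems ([Luby 93], [Young 14]), and its step count follows the potential reduction idea of [Chen 22]. Local correction of a global solution is familiar from [Xu 00].

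## 2 Problem Formulation

### 2.1 Description of the Model

The state space is $S=\mathbf R^n/\mathbf Z^n$, and functions on $S$ are viewed as periodic functions on $\mathbf R^n$. The control space is $U=\{1,\dots,N\}\times[0,1]^m$, which is finite when $m=0$. We put $d=n+m$. The state obeys
$$dx_t=b(x_t,u_t)\,dt+\sqrt{2a(x_t,u_t)}\,dW_t ,$$
where $W$ is a Brownian motion. The optimal cost function is
$$J_*(x)=\inf E\Big[\int_0^\infty e^{-t}g(x_t,u_t)\,dt\ \Big|\ x_0=x\Big],$$
the infimum being over nonanticipative controls. Given $\epsilon>0$, we seek a piecewise constant $J$ with $\|J-J_*\|_\infty\le\epsilon$.

### 2.2 Assumptions

Throughout, $d\ge2$, and the following hold for a known constant $K\ge1$.

**Assumption 2.1** *The function $g$ and the entries of $a$ and $b$ are bounded by $K$. They are $K$-Lipschitz in $(x,u)$ on each of the $N$ components of $S\times U$.*

**Assumption 2.2** *The matrix $a(x,u)$ is symmetric, and its eigenvalues are at least $1/K$.*

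The positive constants $C$ and $c$, and those implied by $O(\cdot)$ and $\Omega(\cdot)$, depend only on $n,m,N,K$. The notation $\tilde O(\cdot)$ also hides a power of the logarithm of the inverse accuracy, with an exponent depending on the same quantities. The algorithm may use such constants.

### 2.3 Dynamic Programming Equation

Write $\mathcal Df=(f,Df,D^2f)$ and $\ell=(-1,b,a)$. Define
$$L_uf=\ell\cdot\mathcal Df=a:D^2f+b\cdot Df-f,\qquad Rf(x,u)=L_uf(x)+g(x,u).$$
The dynamic programming equation is
$$\min_{u\in U}RJ(x,u)=0,\qquad x\in S.\tag{1}$$
We use two results from elliptic theory.

**Fact A** ([Evans 82], [Krylo 82], and [Safon 88] for Hölder coefficients). *Under Assumptions 2.1 and 2.2, equation (1) has a unique $C^2$ solution, and its $C^2$ norm is at most $C$.*

The estimate is an interior one, so it does not depend on the period. By the verification theorem, the solution is $J_*$.

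**Fact B** ([Gilba 01], Theorem 9.20). *Let $f$ be $C^2$ on a unit ball and satisfy $A:D^2f+A'\cdot Df+A''f\ge0$, where the coefficients are bounded and measurable and $A$ is uniformly elliptic. Then, on the concentric ball of radius $1/2$, $f\le C\int f^+$. The constant depends only on $n$, the ellipticity and the coefficient bounds.*

A $C^2$ function $f$ is a *subsolution* if $Rf\ge0$ for all $x$ and $u$. A subsolution on $S$ satisfies $f\le J_*$. Indeed, at a maximum point of $f-J_*$, a control attaining the minimum in (1) gives $L_u(f-J_*)\ge0$, and hence $f-J_*\le0$.

### 2.4 Smoothing Bounds

Fix an integer $k\ge1$, and let $h=2^{-k}$ be the finest grid spacing. Let
$$P_t(y)=c_n\,t\,(t^2+|y|^2)^{-(n+1)/2}$$
be the Poisson kernel on $\mathbf R^n$. It has integral one and Fourier transform $e^{-t|\xi|}$. Direct integration gives
$$\int P_t(y)\min(|y|,1)\,dy\le Ckt\qquad(t\ge h).\tag{2}$$
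Put $R_*=RJ_*\ge0$, and define
$$F(x,t)=(P_t*J_*)(x),\qquad \rho(x,u,t)=(P_t*R_*(\cdot,u))(x)+kt .$$

**Lemma 1** *For $t\ge h$ and all $x,u$, the following hold.*

(a) *$|RF(\cdot,t)(x,u)-\rho(x,u,t)|\le c_1kt$, for a constant $c_1$.*

(b) *The ratio $\rho/t$ is nonincreasing in $t$. Also, $\rho(x',u',t')\le C\rho(x,u,t)$ if $|x-x'|\le t$, $|u-u'|\le t$ within one component of $U$, and $t\le t'\le2t$.*

(c) *Every third order partial derivative of $F$ in the variables $(x,t)$ is at most $C\rho(x,u,t)/t$ in absolute value.*

(d) *$F$, $D_xF$, $D_x^2F$ and $F_{tt}$ are $O(1)$, while $F_t$ and $D_xF_t$ are $O(k)$.*

**Proof** (a) The difference $P_t*R_*-RF$ equals
$$\int P_t(y)\big[(\ell(x-y,u)-\ell(x,u))\cdot\mathcal DJ_*(x-y)+g(x-y,u)-g(x,u)\big]\,dy .$$
By Fact A and (2), this is $O(kt)$.

(b) The function $P_t(y)/t$ decreases in $t$. Moreover, $P_{t'}(y')\le CP_t(y)$ when $|y-y'|\le t$ and $t\le t'\le 2t$. Both claims follow, since $R_*$ is nonnegative and is Lipschitz in $u$.

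(c) Fix $(x,u)$ and put $A=a(x,u)$. A third derivative of $F$ is obtained from $J_*$ by a Fourier multiplier $q(\xi)e^{-t|\xi|}$, where $q$ is homogeneous of degree three and smooth away from $0$. It therefore equals $\Gamma_t*(A:D^2J_*)$, where
$$\hat\Gamma_t(\xi)=-\frac{q(\xi)}{A\xi\cdot\xi}\,e^{-t|\xi|}.$$
Split $\hat\Gamma_1$ smoothly into pieces supported where $\lambda/2\le|\xi|\le2\lambda$, with $\lambda\in2^{\mathbf Z}$. By integration by parts, such a piece contributes at most $C\lambda^{n+1}e^{-c\lambda}(1+\lambda|y|)^{-n-2}$ to $|\Gamma_1(y)|$. Summing over $\lambda$ gives $|\Gamma_1(y)|\le C(1+|y|)^{-n-1}$. Since $\Gamma_t(y)=t^{-n-1}\Gamma_1(y/t)$, we obtain
$$|\Gamma_t|\le CP_t/t,\qquad \int\Gamma_t=\hat\Gamma_t(0)=0 .$$
The function $b\cdot DJ_*-J_*+g$ is bounded and Lipschitz, and $D^2J_*$ is bounded. Hence
$$A:D^2J_*(x-y)=R_*(x-y,u)+\text{const}+O(\min(|y|,1)),$$
where the constant does not depend on $y$. Integrate against $\Gamma_t$. The constant drops out, and the claim follows from $R_*\ge0$ and (2).

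(d) The first three bounds follow from Fact A, and $F_{tt}=-\Delta_xF$. For the last two, use $\int\partial_tP_t=0$, the bound $|\partial_tP_t|\le nP_t/t$, the Lipschitz continuity of $J_*$ and $DJ_*$, and (2). ∎

Part (c) holds for every $u$. Thus, wherever $J_*$ is far from quadratic at scale $t$, every control has a correspondingly large average slack at that scale.

### 2.5 Discrete Dynamic Programming Inequalities

For $j=0,\dots,k$, put $\delta_j=2^{-j}$. A *cell* $Q$ of level $j$ is a dyadic cube of side $\delta_j$ in $S$. A *box* $B$ over $Q$ is the product of $Q$ with a dyadic cube of the same side in one component of $U$. There are $N\delta_j^{-d}$ boxes of level $j$. The parents of $Q$ and $B$ are denoted by $Q^+$ and $B^+$. We write $g_B$ and $\ell_B$ for the values of the data at the center $(x_B,u_B)$ of $B$.

Let $\Pi$ be the space of polynomials of degree at most three in each variable. On a cell, we store a member of $\Pi$ by its $4^n$ Bernstein coefficients, and write $p\succeq0$ if all of them are nonnegative. This implies $p\ge0$ on the cell. All coefficients of a constant equal that constant. By equivalence of norms on $\Pi$, the coefficients of $p$ on a cell $Q$ of level $j$ are $O(\sup_Q|p|)$, and
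$$\sup_Q|\mathcal Dp|\le C\delta_j^{-2}\sup_Q|p|.\tag{3}$$

Let $V_j$ be the space of periodic tensor product cubic splines with knots $\delta_j\mathbf Z^n$, stored by their B-spline coefficients. These functions are $C^2$, and $V_{j-1}\subset V_j$. The B-splines are nonnegative and sum to one. The $4^n$ of them that are nonzero on a cell form a basis of $\Pi$ there. Consequently, their coefficients in any spline are at most $C$ times its supremum norm on that cell.

The unknowns of level $j$ are:

- a spline $v_j\in V_j$, with partial sums $w_j=v_0+\dots+v_j$;
- for each cell $Q$, a vector $H_Q$ of polynomials in $\Pi$, which approximates $\mathcal Dw_j$ on $Q$;
- for each box $B$, a polynomial $X_B\in\Pi$, which estimates $E_B:=g_B+\ell_B\cdot\mathcal Dw_j$ from below.

All quantities of level $-1$ are zero. For each cell $Q$ of level $j$ and each box $B$ over it, we require on $Q$, componentwise,
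$$-h/\delta_j\preceq H_Q-H_{Q^+}-\mathcal Dv_j\preceq h/\delta_j,\tag{4}$$
$$X_B\preceq X_{B^+}+(g_B-g_{B^+})+(\ell_B-\ell_{B^+})\cdot H_{Q^+}+\ell_B\cdot\mathcal Dv_j .\tag{5}$$
At level $k$ we also require
$$-M_0\preceq H_Q\preceq M_0,\qquad X_B\succeq0,\tag{6}$$
where the constant $M_0$ is chosen in Lemma 3. The objective is to maximize $\int_Sw_k$, a linear function of the spline coefficients.

We call each scalar inequality in (4)–(6) a *row*, and write it as
$$\gamma_r+\sum_iA_{ri}y_i\ge0,$$
where $y$ lists all the unknown coefficients. The left side is the *slack* of the row, and $\sum_i|A_{ri}y_i|$ is its *size*. Each row contains $O(1)$ unknowns. An unknown of level $j$ occurs only in rows of levels $j$ and $j+1$.

### 2.6 Discretization Error Bounds

**Lemma 2** *For any solution of (4)–(6), the function $w_k-c_2kh$ is a subsolution with $C^2$ norm $O(1)$, where $c_2$ is a constant.*

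**Proof** Summing (4) over the ancestors of $Q$ gives $|H_Q-\mathcal Dw_j|\le2h/\delta_j$ on $Q$, in each component. With (6), this bounds $\mathcal Dw_k$. By definition,
$$E_B=E_{B^+}+(g_B-g_{B^+})+(\ell_B-\ell_{B^+})\cdot\mathcal Dw_{j-1}+\ell_B\cdot\mathcal Dv_j .\tag{7}$$
For $j\ge1$ we have $|\ell_B-\ell_{B^+}|\le C\delta_j$. Subtracting (7) from (5) therefore gives
$$X_B-E_B\le X_{B^+}-E_{B^+}+Ch .$$
At level $0$, $X_B\le E_B$. So (6) yields $E_B\ge-Ckh$ at level $k$. On a box of that level, $|Rw_k-E_B|\le Ch$. Finally, subtracting a constant from $w_k$ adds the same constant to $Rw_k$. ∎

The next lemma shows that a nearly optimal solution satisfies every row with a relative margin.

**Lemma 3** *There are constants $M_0\ge2K+4$ and $c_3\in(0,1]$ with the following property. Put*
$$\theta_j=\frac{c_3h}{k\delta_j}.$$
*Then (4)–(6) has a solution in which every row of level $j$ has slack at least $8\theta_j$ times its size, all unknowns are $O(k)$, and $\|w_k-J_*\|_\infty\le Ckh$.*

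**Proof** Let $\kappa\ge4d$ be a constant to be fixed below. Until it is fixed, $C$ does not depend on it. Put $t_j=\kappa\delta_j$. For a box of level $j$, put $\rho_B=\rho(x_B,u_B,t_j)$, so that
$$kt_j\le\rho_B\le C+kt_j .\tag{8}$$

*Construction of the splines.* For $z\in\mathbf R^n$, take the second order Taylor polynomial of $F$ about $(z,t_j)$, evaluate it at $(x,t_k)$, and subtract $c_1kt_k$. Call the resulting quadratic $p_{j,z}(x)$. Like any member of $\Pi$, it has a B-spline expansion of level $j$. Let $w_j\in V_j$ have, at each knot $z$, the coefficient that $p_{j,z}$ has at $z$. These coefficients are periodic. Put $v_j=w_j-w_{j-1}$.

Fix a box $B$ of level $j$ over $Q$, and write $p=p_{j,x_B}$. By Lemma 1(b,c), the third derivatives of $F$ are at most $C\rho_B/t_j$ on the convex set
$$\{(x,t):|x-x_B|\le t_j,\ t_j\le t\le2t_j\}.$$
This set contains the centers of all Taylor polynomials used for $w_j$ and $w_{j-1}$ on $Q$. Two second order Taylor polynomials centered in the set differ by at most $Cr^3\rho_B/t_j$ at any point within distance $r$ of both centers.

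In general we can take $r=Ct_j$ for the points $(x,t_k)$ with $x$ in $Q$ or $Q^+$. Passing to B-spline coefficients, and using that the B-splines sum to one, we get
$$\sup_Q|w_j-p|\le Ct_j^2\rho_B,\qquad \sup_Q|w_{j-1}-p|\le Ct_j^2\rho_B,\tag{9}$$
the second bound being for $j\ge1$. For $w_k$, all centers and evaluation points lie in the plane $t=t_k$, so we can take $r=Ch$. Thus at level $k$,
$$\sup_Q|w_k-p|\le Ch^2\rho_B/\kappa .\tag{10}$$
Lemma 1(d) also gives, on $Q$,
$$\mathcal Dp=\mathcal DF(\cdot,t_j)(x_B)-(c_1kt_k,0,0)+O\big(\delta_j+\kappa k(t_j-t_k)\big).\tag{11}$$

*The finest level.* Let $j=k$. By (3), (10) and (11),
$$E_B=\big[RF(\cdot,t_k)(x_B,u_B)+c_1kt_k\big]+O(h+\rho_B/\kappa).$$
The bracket is a constant, and it is at least $\rho_B$ by Lemma 1(a). By (8), $h\le\rho_B/\kappa$. We can therefore fix $\kappa$ so large that
$$E_B\succeq\rho_B/2\qquad\text{at level }k.\tag{12}$$
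From now on constants may depend on $\kappa$. The bound $\|w_k-J_*\|_\infty\le Ckh$ follows from (2), (8), (10) and (11).

*Sizes at all levels.* By (3), (8), (9), (11) and Lemma 1(a,d), on $Q$ we have
$$|E_B|\le C\rho_B,\qquad |\mathcal Dw_j|\le C(1+k\delta_j),\qquad |v_j|\le C\delta_j^2\rho_B .\tag{13}$$
For $j=0$, the third bound follows from the second and (8). The third bound also applies to the B-spline coefficients of $v_j$ that are active on $Q$.

If $B'$ is an ancestor of $B$ and has level $i$, Lemma 1(b) gives
$$\frac{\rho_{B'}}{\delta_i}\le C\,\frac{\rho(x_B,u_B,t_i)}{\delta_i}\le C\,\frac{\rho_B}{\delta_j}.\tag{14}$$

*The remaining unknowns.* Set
$$H_Q=\mathcal Dw_j,\qquad X_B=E_B-\tau_B,\qquad \tau_B=\tau_{B^+}+\frac{ch}{k\delta_j}\rho_B .$$
The number $\tau_B$ is a sum of at most $k+1$ terms. By (14), $\tau_B\le\rho_B/4$ if $c$ is small enough. We now check the rows.

- A row of (4) has slack $h/\delta_j$ and size $O(k)$.
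- By (7), a row of (5) has slack $ch\rho_B/(k\delta_j)$. By (13), its size is $O(\rho_B+\rho_{B^+}+k\delta_j)$. This is $O(\rho_B)$ by (8) and (14).
- In (6), $X_B\succeq0$ by (12), and $H_Q=O(1)$ by (13). For large enough $M_0$, each of these rows has slack at least its size.

The lemma follows for any sufficiently small $c_3$. ∎

## 3 Multigrid Relaxation

We first bound the work needed to solve a sparse system that has a solution with relative margins. We then apply the bound to (4)–(6), and finally make the error uniform.

### 3.1 Complexity of Relaxation

Consider maximizing a linear function $f(y)$ subject to $y\ge0$ and
$$s_r(y):=\gamma_r+\sum_iA_{ri}y_i\ge0\quad\text{for all }r.$$
Each row carries a number $\theta_r\in(0,1]$. Write $r\ni i$ if $A_{ri}\ne0$. We assume that every row contains at least one and at most $O(1)$ unknowns, that every unknown occurs in some row, and that $\theta_r\le2\theta_{r'}$ whenever $r$ and $r'$ share an unknown. Put
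$$Y_r(y)=\theta_r\sum_i|A_{ri}|y_i,\qquad W_i=\sum_{r\ni i}\theta_r^{-2},\qquad W=\sum_iW_i .$$
Call $y\ge0$ *robust* if $s_r(y)\ge4Y_r(y)$ for all $r$.

**Lemma 4** *Suppose we are given $\eta>0$, an integer $\Lambda\ge1$ with $W\le2^\Lambda$, and a robust $y^0$ with $2^{-\Lambda}\le y_i^0\le2^\Lambda$. Suppose also that there is a robust $y^*$, with $y_i^*\le2^\Lambda$, such that*
$$f(y^*)-f(y^0)\le2^\Lambda\eta,\qquad f(y)\le f(y^*)+\eta\ \text{ for all feasible }y.$$
*Then a feasible $y$ with $f(y)\ge f(y^*)-\eta$ can be found in $O(W\Lambda^5)$ operations.*

**Proof** Let $p=64\Lambda$. For $y>0$ with positive slacks, define
$$q_r=\frac{Y_r}{s_r},\qquad \sigma_{ri}=\frac{\theta_r|A_{ri}|y_i}{Y_r},$$
so that $\sum_i\sigma_{ri}=1$. We use the potentials
$$\Psi(y)=\sum_r\theta_r^{-2}q_r^p+\sum_iW_i\big(2^{-\Lambda}y_i-\ln(2^{-\Lambda}y_i)\big),\qquad \Phi=\Psi-\lambda f .$$
Every term of $\Psi$ is positive. Put
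$$G_i=y_i\frac{\partial\Phi}{\partial y_i},\qquad T_i=\frac{W_i}2+\frac1p\sum_{r\ni i}\theta_r^{-2}q_r^p\sigma_{ri},\qquad \vartheta_i=\min_{r\ni i}\theta_r .$$
The algorithm starts at $y^0$ and runs $\Lambda+3$ phases, with $\lambda=2^lW/\eta$ for $l=-\Lambda,\dots,2$. Each phase proceeds as follows.

> While some $i$ has $|G_i|>T_i$, replace $y_i$ by $y_i(1-\xi_i\operatorname{sign}G_i)$, where $\xi_i=c\,\vartheta_i^2/p^3$.

Here $c$ is a small absolute constant. Note that $G_i$ and $T_i$ are rational functions of $y$.

*Progress in one step.* Suppose that all $q_r\le2$. Multiplying $y_i$ by $1+\xi$ multiplies $q_r$ by $(1+\sigma_{ri}\xi)/(1+\nu_{ri}\xi)$, where
$$\nu_{ri}=A_{ri}y_i/s_r,\qquad |\nu_{ri}|=\sigma_{ri}q_r/\theta_r\le2\sigma_{ri}/\vartheta_i .$$
For $|\xi|\le\xi_i$, the slacks stay positive, and the second derivative of $q_r^p$ in $\xi$ is at most $Cp^2q_r^p\sigma_{ri}/\vartheta_i^2$. The logarithmic term contributes at most $4W_i$. So the second derivative of $\Phi$ is at most $Cp^3T_i/\vartheta_i^2$. For small $c$, the step lowers $\Phi$ by at least
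$$\frac{T_i\xi_i}2\ge\frac{c\,W_i\vartheta_i^2}{4p^3}\ge\frac{c\,n_i}{16p^3},\tag{15}$$
where $n_i$ is the number of rows containing $y_i$.

*The end of a phase.* Suppose that $|G_i|\le T_i$ for all $i$, and put $z_i=y_i^*/y_i$. The derivative of $\Phi$ in the direction $y^*-y$ satisfies
$$\sum_iG_i(z_i-1)\ge-\sum_iT_i(z_i+1).$$
Since $y^*$ is robust, the derivative of $q_r^p$ in this direction is
$$pq_r^p\Big(\frac{Y_r(y^*)}{Y_r(y)}-\frac{s_r(y^*)}{s_r(y)}\Big)\le pq_r^p(1-4q_r)\sum_i\sigma_{ri}z_i .$$
The derivative of the second sum in $\Psi$ is at most $\sum_iW_i(2-z_i)$. Also, $\sum_iT_i\le W/2+\Psi/p$. Combining these bounds,
$$\lambda\big(f(y^*)-f(y)\big)\le\sum_r\theta_r^{-2}q_r^p\Big(p-4pq_r+\frac1p\Big)\sum_i\sigma_{ri}z_i-\frac12\sum_iW_iz_i+\frac52W+\frac\Psi p .$$
The factor $q_r^p(p-4pq_r+1/p)$ is negative if $q_r\ge1/2$. Otherwise it is at most $(p+1)2^{-p}\le1/2$. The first sum is therefore at most $\frac12\sum_iW_iz_i$, and
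$$\lambda\big(f(y^*)-f(y)\big)\le3W+\Psi/p .\tag{16}$$

*Induction over the steps.* We claim that $\Psi\le pW$ throughout, and that each phase starts with $\lambda(f(y^*)-f(y))\le8W$. Both statements hold initially, since $\Psi(y^0)\le(2+2\Lambda)W$.

As long as $\Psi\le pW$, we have $q_r^p\le p2^\Lambda\le2^p$. So $q_r\le2$, and the next step lowers $\Phi$ and preserves feasibility. During a phase, $\lambda f$ can exceed its starting value by at most $8W+\lambda\eta\le12W$. Since $\Phi$ decreases, the same is true of $\Psi$. Hence
$$\Psi\le(2+2\Lambda)W+12(\Lambda+3)W\le pW .$$
By (16), a phase ends with $\lambda(f(y^*)-f(y))\le4W$. Doubling $\lambda$ gives the claim for the next phase. In the last phase $\lambda=4W/\eta$, which gives the required accuracy.

*Work.* The decreases of $\Phi$, summed over all phases, total at most $\Psi(y^0)+12(\Lambda+3)W\le pW$. By (15), the sum of $n_i$ over all steps is $O(p^4W)$.

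After a step, we recompute the $n_i$ affected rows and their contributions to $G$ and $T$, and update a list of the indices with $|G_i|>T_i$. Each row has $O(1)$ unknowns, so this costs $O(n_ip)$ operations. Initializing a phase costs $O(Wp)$. The total is $O(Wp^5)$. ∎

### 3.2 Complexity of Multigrid Relaxation

**Proposition 5** *For $0<\eta\le1/2$, a spline subsolution $w$ with*
$$\|w\|_{C^2}\le C,\qquad \int_S(J_*-w)\le\eta$$
*can be computed in $O(\eta^{-d}\log^{d+8}(1/\eta))$ operations. Afterwards, $\mathcal Dw$ can be evaluated at any point in $O(\log(1/\eta))$ operations.*

**Proof** We apply Lemma 4 to (4)–(6), assigning $\theta_j$ to the rows of level $j$. A starting solution is
$$v_0=-(K+2),\qquad v_j=0\ \ (j\ge1),\qquad H_Q=\mathcal Dv_0,\qquad X_B=g_B+K+2-\frac{j+1}{k+1}.$$
All its rows have size $O(1)$. The slacks are $h/\delta_j$ in (4), $1/(k+1)$ in (5), and at least $1$ in (6). After decreasing $c_3$ if necessary, it has the same margins as the solution in Lemma 3.

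Write each unknown as a difference of two nonnegative unknowns, and represent both solutions by their positive and negative parts. This preserves slacks and sizes. In the starting solution, add $2^{-\Lambda}$ to both parts, where $\Lambda$ is a large constant multiple of $k$. The slacks, which are at least $h$, do not change. The sizes grow by $O(h^{-2}2^{-\Lambda})$. The resulting point $y^0$ is therefore robust, and so is the point $y^*$ given by Lemma 3.

By Lemmas 2 and 3, no feasible objective value exceeds that of $y^*$ by more than $Ckh$. Since $d\ge2$,
$$W=O\Big(\sum_{j=0}^k\delta_j^{-d}\,\frac{k^2\delta_j^2}{h^2}\Big)=O(k^3h^{-d}).\tag{17}$$
Thus Lemma 4 applies with accuracy $Ckh$ and $\Lambda=O(k)$. In $O(k^8h^{-d})$ operations it returns a solution with $\int w_k\ge\int J_*-Ckh$.

Take $w=w_k-c_2kh$, and choose the least $k$ for which the resulting error bound $Ckh$ is at most $\eta$. To evaluate $\mathcal Dw$, descend through the $k+1$ levels and add their contributions. ∎

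The sum in (17) has the form of a multigrid cycle that visits each grid four times as often as the next finer one.

### 3.3 Complexity of Uniform Approximation

A small mean error does not exclude a large error on a small set. We remove such errors by solving local problems on shrinking balls.

Fix $\epsilon\le1/4$. A *patch* at $x_0$, with radius $s$ and constant $M\ge1$, is a $C^2$ function $w$ on the ball $|x-x_0|\le4s$ such that, on that ball,
$$Rw\ge0,\qquad w\le J_*,\qquad \|w\|_{C^2}\le M,\qquad \text{the mean of }J_*-w\text{ is at most }M\epsilon .$$
Put $s_0=1/(8nK^2)$.**Lemma 6** *Let $w$ be a patch at $x_0$ with radius $s\in[\sqrt\epsilon,s_0]$ and constant $M$. Let $s'$ lie between $s^{1+1/n}/32$ and $s^{1+1/n}/16$. Using $\tilde O((s/\epsilon)^d)$ operations and evaluations of $\mathcal Dw$, we can compute a function that is a patch with radius $s'$ and constant $CM$ at every point within $s/4$ of $x_0$. This function and its first two derivatives can be evaluated in $O(\log(1/\epsilon))$ operations.*

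**Proof** *The local problem.* Put $y=(x-x_0)/s$, and work on the torus obtained from $[-6,6]^n$. Let $O_r$ be the ball $|y|\le r$. For $i=1,\dots,4$, fix a piecewise polynomial $C^3$ cutoff $\chi_i$, with values in $[0,1]$, equal to $1$ on $O_i$ and to $0$ outside $O_{i+1}$. Define
$$\tilde L_u=\big(\chi_4a+(1-\chi_4)I\big):D_y^2+s\chi_4b\cdot D_y-(s^2+1-\chi_2).$$
On $O_4$, this operator equals $s^2L_u-(1-\chi_2)$. Consider the equation
$$\min_u\{\tilde L_u\varphi+s^2\chi_1Rw\}=0 .\tag{18}$$

We first bring (18) into the form (1). Let $\psi=C_0-K\chi_3|y|^2$, with $C_0$ a large constant. Then
$$1\le\psi\le C,\qquad 1\le-\tilde L_u\psi\le C .$$
On $O_3$, the lower bound on $-\tilde L_u\psi$ follows from Assumption 2.2 and $s\le s_0$. Outside $O_3$, it follows from $\chi_2=0$.

Let $w_{\rm lin}$ be the first order Taylor polynomial of $w$ at $x_0$, and put $\omega=(w-w_{\rm lin})/s^2$. As a function of $y$, $\omega$ has $C^2$ norm $O(M)$. Substitute $\varphi=s^2(\psi z-\chi_1\omega)$. The expression in braces in (18) becomes $s^2(\tilde L_u(\psi z)+\tilde g)$, where
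$$\tilde g=\chi_1Rw_{\rm lin}-2aD_y\chi_1\cdot D_y\omega-\omega\,\big(a:D_y^2\chi_1+s\,b\cdot D_y\chi_1\big).$$
No second derivative of $w$ remains. So $\tilde g$ is bounded by $O(M)$ and is $O(M)$-Lipschitz in $(y,u)$.

Now divide by $-s^2\tilde L_u\psi>0$. This changes neither the solutions nor the subsolutions. After rescaling the period, the equation for $z/M$ has the form (1). It satisfies Assumptions 2.1 and 2.2 with a constant independent of $s$, $M$ and $w$.

Fact A thus gives a $C^2$ solution $\varphi$ of (18). Proposition 5, with $\eta=\epsilon/s$, gives a subsolution $\hat\varphi=s^2(\psi\hat z-\chi_1\omega)$ with
$$\hat\varphi\le\varphi,\qquad \int(\varphi-\hat\varphi)\,dy\le CM\epsilon s,\qquad \|\hat z\|_{C^2}\le CM .\tag{19}$$
On $O_1$, the function $w+\hat\varphi=w_{\rm lin}+s^2\psi\hat z$ satisfies $R(w+\hat\varphi)\ge0$, and its $C^2$ norm in $x$ is $O(M)$.

*Accuracy of the local problem.* Put $e=J_*-w\ge0$. We claim that
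$$|e-\varphi|\le c_4M\epsilon\quad\text{on }O_{1/2},\tag{20}$$
for a constant $c_4$.

Since $Rw\ge0$, evaluating (18) at a minimum point of $\varphi$ shows that $\varphi\ge0$. On $O_1$, choose $u$ measurably to attain the minimum in (18). Then $L_u\varphi=-Rw$ and $L_ue\ge-Rw$, so $\tilde L_u(e-\varphi)\ge0$. As $(e-\varphi)^+\le e$, Fact B gives $e-\varphi\le CM\epsilon$ on $O_{1/2}$.

For the other direction, let $\mu\ge0$ be the maximum of $\varphi$ outside the interior of $O_4$. On $O_4$, choose $u$ with $R_*(x,u)=0$. Then
$$\tilde L_ue\le-s^2Rw\le\tilde L_u\varphi .$$
The maximum principle gives
$$\varphi-e\le\mu\quad\text{on }O_4.\tag{21}$$
It remains to bound $\mu$. Outside $O_2$, we have $\tilde L_u\varphi\ge0$ and $\tilde L_u(\varphi-\mu)\ge0$ for every $u$. Apply Fact B on unit balls centered on $\partial O_3$, using $(\varphi-\mu)^+\le e$ from (21). This gives
$$\varphi\le\mu+CM\epsilon\quad\text{on }\partial O_3 .$$
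For a small constant $c$, the function $\beta=1-c+c\chi_3$ satisfies $\tilde L_u\beta\le0$ outside $O_3$. It equals $1$ on $\partial O_3$ and $1-c$ outside $O_4$. By the maximum principle, $\varphi\le(\mu+CM\epsilon)\beta$ outside $O_3$. Hence
$$\mu\le(1-c)(\mu+CM\epsilon),$$
so $\mu=O(M\epsilon)$. Together with (21), this proves (20).

*The new patch.* Put $w'=w+\hat\varphi-c_4M\epsilon$. On $O_{1/2}$ it satisfies $Rw'\ge0$, has $C^2$ norm $O(M)$, and obeys
$$0\le J_*-w'\le2c_4M\epsilon+(\varphi-\hat\varphi).$$
A ball of radius $4s'$ centered within $s/4$ of $x_0$ lies in $O_{1/2}$. Its volume in the $y$ variables is at least $cs$. By (19), the mean of $J_*-w'$ over it is $O(M\epsilon)$. ∎

**Theorem 1** *Let $n+m\ge2$, and let Assumptions 2.1 and 2.2 hold. For $0<\epsilon\le1/4$, a deterministic algorithm computes a piecewise constant $J$ with $\|J-J_*\|_\infty\le\epsilon$ in at most*
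$$C\epsilon^{-(n+m)}\log^C(1/\epsilon)$$
*operations, including evaluations of the data. The constant $C$ depends only on $n,m,N,K$.*

**Proof** Proposition 5, with $\eta=\epsilon$, gives a patch with radius $s_0$ and constant $O(1)$ at every point of $S$.

Suppose that a patch with radius $s\ge\sqrt\epsilon$ and constant $M$ is available at every point. Apply Lemma 6 at the $O(s^{-n})$ points of a lattice that comes within $s/4$ of every point of $S$. We obtain a patch with radius $s'$ and constant $CM$ at every point. The cost of this stage is
$$\tilde O\big(s^{-n}(s/\epsilon)^d\big)=\tilde O(\epsilon^{-d}).$$

Each stage multiplies $\log(1/s)$ by at least $1+1/n$. After $O(1+\log\log(1/\epsilon))$ stages, we have $s<\sqrt\epsilon$ and $M\le C\log^C(1/\epsilon)$.

The value of a $C^2$ function at the center of a ball of radius $4s$ differs from its mean by $O(s^2)$ times its $C^2$ norm. So the final patch at any $x$ gives $J_*(x)$ within $O(M\epsilon)$. Evaluate these patches on a grid of spacing comparable to $\epsilon$, and extend the values to a piecewise constant function. Since $J_*$ is Lipschitz, the uniform error is at most $C\epsilon\log^C(1/\epsilon)$.

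Running the procedure with $\epsilon$ divided by a suitable constant and a suitable power of $\log(1/\epsilon)$ completes the proof. ∎

## 4 Lower Bound Results

The lower bound uses the adversary method of [Chow 88]. Only the running cost needs to be perturbed.

**Theorem 2** *A deterministic algorithm that finds $J_*$ within $\epsilon$, for all data satisfying Assumptions 2.1 and 2.2, makes $\Omega(\epsilon^{-(n+m)})$ evaluations on some instance, as $\epsilon\downarrow0$. This holds even if the evaluation points are chosen adaptively.*

**Proof** Run the algorithm with $a=I$, $b=0$ and $g=0$, so that $J_*=0$. Choose a dyadic $\delta$ with $2^{n+4}\epsilon<\delta\le2^{n+5}\epsilon$. Consider the $\delta^{-d}$ boxes of side $\delta$ in one component of $S\times U$.

Suppose that fewer than $\delta^{-d}/2$ evaluations are made. Then at least half of the cells lie under a box whose interior has not been sampled. On every such box, let $g'$ be minus the distance to the boundary of the box. Elsewhere let $g'=0$. The function $g'$ satisfies Assumption 2.1, and the algorithm behaves identically on $g$ and $g'$.

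The optimal cost for $g'$ solves $\Delta J_*'-J_*'+\min_ug'=0$. In each of the cells just described, $\min_ug'\le-\delta/4$ on the concentric cube of side $\delta/2$. Integrating over $S$ gives
$$\int_SJ_*'=\int_S\min_ug'\le-2^{-n-3}\delta<-2\epsilon .$$
No output is within $\epsilon$ of both $J_*$ and $J_*'$. ∎

## 5 Extensions and Summary

Theorem 1 extends directly in two ways.

1. **Variable discounting.** The discount rate may be any $K$-Lipschitz function of $(x,u)$ with values in $[1/K,K]$. Dividing each control's expression by its rate gives an equation of the form (1).

2. **The whole space.** Suppose the data satisfy our assumptions on $\mathbf R^n$, without periodicity, and $J_*$ is wanted on $[0,1]^n$. Keep the data on $[-T,T]^n$, for an integer $T$, and extend them by reflection to period $4T$. Both optimal cost functions are bounded by $K$. Since $L_u\cosh(x_i/2K)\le0$, the maximum principle bounds their difference in that cube by
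$$4Ke^{-T/(2K)}\sum_i\cosh(x_i/2K).$$
So $T=O(\log(1/\epsilon))$ suffices. The period does not affect the estimates of Section 2; it multiplies the number of boxes by $(4T)^n$. Taking the mean of $w_k$ as the objective, and starting with mean error $\epsilon/(4T)^n$, we again obtain the bound $\tilde O(\epsilon^{-d})$.

The table compares operation counts, omitting logarithmic factors. Its first two lines show what an error rate of $h^{2/3}$ yields when the controls are sampled at spacing $\epsilon$. Successive approximation is charged $h^{-2}$ sweeps.

| Method | Operations |
|---|---|
| Finite differences, successive approximation | $\epsilon^{-(3n/2+m+3)}$ |
| Finite differences, hypothetical linear time solver | $\epsilon^{-(3n/2+m)}$ |
| Multigrid relaxation (Theorem 1) | $\epsilon^{-(n+m)}$ |
| Deterministic lower bound (Theorem 2) | $\epsilon^{-(n+m)}$ |

Several questions remain. We compute the cost function, and do not extract an $\epsilon$-optimal policy at the same cost. The constants and logarithmic powers have not been optimized, and the algorithm has not been tested numerically. Domains with boundaries are not treated. Finally, Lemma 1(c) uses both nondegeneracy and the inequality $R_*\ge0$ for every control, so degenerate diffusions and two-player games would need a further idea.
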